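# NEARLY OPTIMAL EVALUATION BOUNDS FOR SQUARE LIPSCHITZ SYSTEMS AND CONTRACTIONS WITH A KNOWN JACOBIAN ENCLOSURE OR NORM

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider $n$ locally Lipschitz equations in $n$ unknowns whose Clarke generalized Jacobians lie in a known compact convex set of nonsingular matrices, with condition number $\kappa$. A solution of norm at most $R$ can be located to within $\varepsilon$ by $O(n^2\log(\kappa R/\varepsilon))$ function evaluations. Likewise, an $\varepsilon$-fixed point of a nonexpansive self-map of the unit ball of any known norm can be found by $O(n^2\log(1/\varepsilon))$ evaluations. The exponent $2$ is optimal in both results. For large $n$ we construct a norm, and an enclosure with polynomially bounded $\kappa$, for which every randomized method needs $\Omega(n^2\log(1/\varepsilon)/\log^2n)$ evaluations when $\varepsilon\le n^{-71}$. If the enclosure is given equation by equation, as in the nonsmooth Mangasarian-Fromovitz condition, then $O(n\log(n\kappa R/\varepsilon))$ evaluations suffice. For $n+1$ consistent equations with an injective enclosure, exponentially many may be needed. Only evaluations are counted, not running time.

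**Key words:** *Lipschitz equations, constraint qualification, Clarke generalized Jacobian, contraction, oracle complexity*

**Mathematics Subject Classification:** *49J52, 65H10, 47H10, 90C60*

## 1 Introduction

Regularity conditions for nonsmooth equations are normally used to show that multipliers or local inverses exist. One also wants to know whether they make the equations solvable with a reasonable amount of information. For instance, Kanzi and Nobakhtian [9] studied the multiobjective semi-infinite problem

$$\text{(P)}\qquad \inf\big(f_1(x),\ldots,f_r(x)\big)\quad\text{s.t.}\quad g_j(x)\le0,\ j\in J,\qquad h_t(x)=0,\ t\in T,$$

with locally Lipschitz data. The equality part of their Mangasarian-Fromovitz constraint qualification is

$$0\in\sum_{t\in T}\nu_t\,\partial^ch_t(\hat x)\quad\Longrightarrow\quad\nu=0,\tag{1.1}$$

and they observed that it forces $|T|\le n$. When $|T|=n$, condition (1.1) implies the hypothesis of Clarke's inverse function theorem [2], namely that all matrices in the generalized Jacobian are nonsingular.

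The number of evaluations needed to solve an equation has been studied mostly for fixed point equations. It is exponential for general Lipschitz self-maps of a cube [7]. For contractions, bounds polynomial in $n$ and $\log(1/\varepsilon)$ are known in particular norms. See [8] for the Euclidean norm and [1] for the maximum norm, where the bounds are linear in $n$, and [6] for the $\ell_p$ norms, where the bound is quadratic. Polynomial-time methods in $\ell_p$ norms are given in [3, 13]. Haslebacher, Lill, Schnider and Weber [6, Section 1.3] ask whether their result extends to all norms. The lower bounds of this type known to us, such as [12], are at most linear in $n$.

This paper deals with the system

$$\text{(E)}\qquad h_t(x)=0,\quad t=1,\ldots,n,\qquad x\in\mathbb R^n,$$

where $h$ is accessible only through its values, and a compact convex set $K$ of nonsingular matrices containing its generalized Jacobians is known. Contractions in a known norm are a special case. We prove the following.

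- Every such system can be solved with a number of evaluations that is quadratic in $n$ and logarithmic in the accuracy and the condition number (Theorem 4.2). A quadratic bound also holds for nonexpansive maps in every norm (Theorem 4.3), which answers the question in [6].
- In the worst case, both bounds are optimal up to a factor $\log^2n$ when $\varepsilon\le n^{-71}$, even for randomized methods (Theorem 3.1). This is the main result. It shows that the linear bounds of [1, 8] do not extend to general norms.
- If $K$ is a product of sets of rows, which is the uniform version of (1.1), a nearly linear bound holds (Theorem 4.4). Thus (1.1) and Clarke's condition differ in complexity by a factor $n$, up to logarithms.
- With $n+1$ equations and a well-conditioned injective enclosure, the problem can be exponentially hard (Theorem 3.5).

Section 2 fixes the notation and the model of computation. Section 3 contains the lower bounds. Section 4 contains the methods and an application to the stationarity condition of (P).

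## 2 Notations and Preliminaries

We write $|\cdot|$ for the Euclidean norm, $\mathbb B(R)$ for the closed Euclidean ball of radius $R$ about the origin, and
$$[z]_a^b:=\min\{b,\max\{a,z\}\}.$$
The generalized Jacobian $\partial^ch(x)$ of a locally Lipschitz map is the convex hull of all limits of derivatives $Dh(x_k)$ with $x_k\to x$. We use the following standard facts; see [2, Chapter 2].

**Theorem 2.1.** *Let $h$ be locally Lipschitz near a convex set $X\subseteq\mathbb R^n$.*

(i) *If $K$ is compact and convex and $\partial^ch(x)\subseteq K$ on $X$, then $h(x)-h(y)\in K(x-y)$ for all $x,y\in X$.*

(ii) *The $t$-th row of each matrix in $\partial^ch(x)$ belongs to $\partial^ch_t(x)$.*

(iii) *If $X=\mathbb R^n$ and the operator norm of $Dh$, with respect to given norms, is at most $q$ almost everywhere, then $h$ is $q$-Lipschitz in these norms.*

(iv) *If a function is built from finitely many locally Lipschitz functions by maxima and minima, then at almost every point its derivative equals the derivative of one of them.*

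**Definition 2.2.** A *regular enclosure* is a nonempty compact convex set $K$ of nonsingular $n\times n$ matrices. We put
$$\alpha:=\min_{A\in K,\,|v|=1}|Av|,\qquad \beta:=\max_{A\in K,\,|v|=1}|Av|,\qquad\kappa:=\beta/\alpha.$$
We call $K$ *row-wise* if it consists of all matrices whose $t$-th row lies in $C_t$, $t=1,\ldots,n$, for some compact convex sets $C_t\subseteq\mathbb R^n$.

By upper semicontinuity, Clarke's condition at $\hat x$ holds exactly when $\partial^ch$ has a regular enclosure near $\hat x$. Similarly, (1.1) with $|T|=n$ holds exactly when it has a row-wise one.

A *method* knows the enclosure (or the norm and the domain), the accuracy, and a bound on the solution. It chooses points adaptively, receives the exact value of the map at each of them, and finally outputs a point. Computation between evaluations is unrestricted.

**Lemma 2.3.** (I) *In an $n$-dimensional normed space, every subset of a ball of radius $R$ contains a $\tau$-net of itself with at most $(1+2R/\tau)^n$ points.*

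(II) *If $m\le e^{b/400}$, there are unit vectors $\sigma_1,\ldots,\sigma_m\in\mathbb R^b$ with $|\langle\sigma_i,\sigma_j\rangle|\le1/10$ for $i\ne j$.*

*Proof.* For (I), take a maximal $\tau$-separated subset and compare volumes. For (II), choose the vectors independently and uniformly in $\{\pm b^{-1/2}\}^b$. By Hoeffding's inequality, each of the fewer than $m^2/2$ pairs fails with probability at most $2e^{-b/200}$. □

## 3 Necessary Number of Evaluations

**Theorem 3.1.** *There are absolute constants $c_0>0$ and $n_0$ such that, for each $n\ge n_0$, there exist a norm $\|\cdot\|$ on $\mathbb R^n$ and a regular enclosure $K$ with $\kappa\le n^{59}$ having the following property. Let $0<\varepsilon\le n^{-71}$, and consider any randomized method making at most*
$$c_0\,\frac{n^2\ln(1/\varepsilon)}{\ln^2n}$$
*evaluations.*

(a) *There is a map $F:\mathbb R^n\to\mathbb R^n$ which is $(1-n^{-23})$-Lipschitz for $\|\cdot\|$ and maps the unit ball of this norm into itself, for which the output satisfies $\|F(x)-x\|\le\varepsilon$ with probability at most $1/3$.*

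(b) *There is a Lipschitz map $h$ with $\partial^ch(x)\subseteq K$ for all $x$, and with a zero $x^*\in\mathbb B(1)$, for which the output satisfies $|x-x^*|\le\varepsilon$ with probability at most $1/3$.*

The map will pose about $n/\log n$ search problems, one after another. They all use the same block $u$ of about $n/2$ variables, and each costs a constant multiple of $n$ evaluations. The answer to each problem is stored in $O(\log n)$ further variables, and storing it switches the block $u$ to the next problem. The main difficulty is to make this feedback a contraction in a norm that does not depend on the hidden answers.

Hiding offsets inside a maximum goes back to Nemirovski and Yudin [10]. Nesting scaled copies of a hard instance is also a classical device; compare [7, 10].

### The norm

Throughout, $n$ is sufficiently large, and
$$m:=\lfloor n/2\rfloor,\qquad b:=\lceil400\ln m\rceil,\qquad D:=\lfloor m/b\rfloor\le m/4,$$
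$$c:=m^{-20},\qquad\delta:=m^{-22},\qquad\gamma:=m^{-23}.$$
Take $\sigma_1,\ldots,\sigma_m\in\mathbb R^b$ from Lemma 2.3(II), and set
$$\Omega_i:=\{\sigma_i+\xi\mid \xi\perp\sigma_i,\ |\xi|\le\tfrac12\},$$
$$\varphi_i(z):=\min_{\omega\in\Omega_i}\langle\omega,z\rangle=\langle\sigma_i,z\rangle-\tfrac12\big|z-\langle\sigma_i,z\rangle\sigma_i\big|.$$
For $\omega\in\Omega_i$ we have
$$\langle\omega,\sigma_i\rangle=1,\qquad|\langle\omega,\sigma_j\rangle|\le\tfrac35\quad(j\ne i).\tag{3.1}$$
Moreover,
$$\text{for each }z\in\mathbb R^b,\text{ at most nine indices }i\text{ satisfy }\varphi_i(z)>0.\tag{3.2}$$
Indeed, $\varphi_i(z)>0$ implies $\langle\sigma_i,z\rangle>|z|/\sqrt5$. If $k\ge1$ indices have this property, the sum of their vectors has squared norm greater than $k^2/5$ and at most $k+k^2/10$. Hence $k<10$.

Let $U:=\{u\in\mathbb R^m\mid\sum_i u_i=0\}$, and let $\Pi_U$ be the orthogonal projection onto $U$. On $V:=U\times(\mathbb R^b)^D$, with points $x=(u,s_1,\ldots,s_D)$, define
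$$\|x\|:=\max\Big\{m^{-18}|u|,\ \max_{l\le D,\ i\le m,\ \omega\in\Omega_i}|\langle\omega,s_l\rangle+cu_i|\Big\}.\tag{3.3}$$
If $\|x\|\le1$, then for all $l$, $i$ and $\omega\in\Omega_i$,
$$|u|\le m^{18},\qquad c|u|\le m^{-2},\qquad|\langle\omega,s_l\rangle|\le1+m^{-2},\qquad |s_l|\le4.\tag{3.4}$$
Thus (3.3) is a norm, and
$$\tfrac12\|x\|\le|x|\le2m^{18}\|x\|.\tag{3.5}$$
We have $\dim V\le n$. The remaining coordinates can be appended by including their Euclidean norm in the maximum (3.3) and letting $F$ send them to zero. We therefore work in $V$.

### The basic map

For $w\in U$, let $\pi(w)$ be the Euclidean projection of $w-(1,\ldots,1)$ onto $\{z\ge0\mid\sum_i z_i\le1\}$. Then $\pi_i(w)=\max\{w_i-1-\lambda,0\}$, where $\lambda\ge0$, and $\lambda=0$ unless $\sum_i\pi_i(w)=1$. Consequently:

- if $\max_iw_i\le1$, then $\pi(w)=0$;
- if $\max_iw_i\ge2$, then $\pi(w)$ is a probability vector supported on $\{i\mid w_i>\max_kw_k-1\}$.

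For $a\in[0,m^2]^m$ and $u\in U$, put
$$M_a(u):=\Pi_U\pi(u-\Pi_Ua),\qquad N(u):=m^{-5}\Pi_U\theta(u),\qquad\theta_i(u):=\frac{e^{u_i/m^4}}{\sum_ke^{u_k/m^4}}.$$
The maps $M_a$ and $N$ are gradients of convex functions on $U$, with Lipschitz constants at most $1$ and $m^{-5}$ respectively. Their derivatives are therefore symmetric and positive semidefinite almost everywhere. Also $|M_a|\le1$ and $|N|\le m^{-5}$.

The small term $N$ supplies curvature in the directions in which two of the maps $M_a$ can differ.

**Lemma 3.2.** *For all $u,v\in U$ and $a,a'\in[0,m^2]^m$,*
$$\langle v,M_a(u)-M_{a'}(u)\rangle^2\le9m^{11}\langle v,DN(u)v\rangle.$$

*Proof.* Let $I:=\{i\mid u_i\ge\max_ku_k-m^4\}$. Let $v_-$ and $v_+$ be the minimum and maximum of $v_i$ over $I$. We claim that
$$\langle v,M_a(u)\rangle=\langle v,\pi(w)\rangle\in[v_-,v_+],\qquad w:=u-\Pi_Ua.$$

If $\max_i w_i\ge2$, then $\pi(w)$ is a probability vector. On its support $u_i>\max_ku_k-m^2-1$, so the support lies in $I$ and the claim follows.

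If $\max_i w_i<2$, then $\max_i u_i<2+m^2$. Since $\sum_i u_i=0$, we get $\max_i u_i-\min_i u_i\le m(2+m^2)\le m^4$. Thus $I$ contains all indices and $0\in[v_-,v_+]$. The claim follows because $\pi(w)$ is nonnegative with sum at most one.

Finally, $\theta_i(u)\ge1/(3m)$ on $I$, so
$$\langle v,DN(u)v\rangle=\frac{m^{-9}}2\sum_{i,k}\theta_i(u)\theta_k(u)(v_i-v_k)^2\ge\frac{(v_+-v_-)^2}{9m^{11}}.$$
Applying the claim to $a$ and $a'$ completes the proof. □

The hidden *data* are indices $j_l\in\{1,\ldots,m\}$ and vectors $a^l\in[0,m^2]^m$, for $l=1,\ldots,D$. Set $a^{D+1}:=0$ and $t_0:=m$. Define the following functions of $x=(u,s)$:
$$t_l:=\min\{t_{l-1},\varphi_{j_l}(s_l)\},\qquad\chi_l:=[t_l]_0^1,\qquad\zeta:=[2-t_D]_0^1,$$
$$G:=\frac12\Big(M_{a^1}(u)+\sum_{l=1}^D\chi_l\big(M_{a^{l+1}}(u)-M_{a^l}(u)\big)+\zeta N(u)\Big),$$
$$q_l:=(1-\gamma)\varphi_{j_l}(s_l)+c\Big(G_{j_l}+\frac1{4m}\Big),$$
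$$p_l:=\Big[\min\big\{(1-\tfrac1m)(t_{l-1}-1),\ q_l\big\}\Big]_0^{m-3l}.$$
Since $1\ge\chi_1\ge\cdots\ge\chi_D\ge0$, the vector $2G-\zeta N$ is a convex combination of the vectors $M_{a^l}(u)$. Put
$$Lx:=\big((1-\delta)u,0,\ldots,0\big),\qquad e(x):=\big(-G,\ p_1\sigma_{j_1},\ldots,p_D\sigma_{j_D}\big).$$
By (3.1) and (3.4), $L$ has operator norm at most $1-\delta$, and $\|e(x)\|\le m$ for all $x$.

**Lemma 3.3.** *For every choice of data, $L+e$ is $(1-\gamma/2)$-Lipschitz for $\|\cdot\|$.*

*Proof.* We work at a point where all the functions above are differentiable and Theorem 2.1(iv) applies. Almost every point is of this kind. Fix a direction $(v,z_1,\ldots,z_D)$ of norm at most one, and denote derivatives in this direction by a dot. By (3.4), $|\dot t_l|\le1+m^{-2}$, and hence $|\dot\chi_l|\le2$ and $|\dot\zeta|\le2$.

*Step 1: the first term of (3.3).* Write $2\dot G=Bv+g$, where $B$ is the derivative of $2G$ with respect to $u$, and
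$$g=\sum_l\dot\chi_l(M_{a^{l+1}}-M_{a^l})+\dot\zeta N.$$
The operator $B$ is symmetric, with $\zeta DN\preceq B\preceq(1+m^{-5})\,\mathrm{Id}$. Also $|g|\le4D+2m^{-5}\le2m$.

If $\zeta<1$, then $t_D>1$, so all $\dot\chi_l$ vanish. If $\zeta=1$, then Lemma 3.2 holds with $B$ in place of $DN$. Writing $\Gamma:=\langle v,Bv\rangle$, we obtain in either case
$$|\langle v,g\rangle|\le2D\sqrt{9m^{11}\Gamma}+2m^{-5}|v|\le\tfrac32\sqrt{m^{13}\Gamma}+2m^{13}\le\tfrac13\Gamma+4m^{13}.$$
The $U$-component of the derivative of $L+e$ is $w:=(1-\delta)v-\dot G$. Since $|Bv|^2\le(1+m^{-5})\Gamma$,
$$\begin{aligned}|w|^2&\le(1-\delta)^2|v|^2-(1-\delta)\Gamma+|\langle v,g\rangle|+\tfrac12|Bv|^2+\tfrac12|g|^2\\&\le(1-\delta)^2m^{36}+5m^{13}\\&=m^{36}\big((1-\delta)^2+5\delta/m\big)\le m^{36}(1-\delta/2)^2.\end{aligned}$$
Thus $m^{-18}|w|\le1-\gamma/2$. It follows also that
$$c|w|\le m^{-2},\qquad c|\dot G|\le2m^{-2}.\tag{3.6}$$

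*Step 2: the other terms of (3.3).* Fix $l$, $i$ and $\omega\in\Omega_i$, and write $j:=j_l$. We must bound
$$Z:=\langle\omega,\sigma_j\rangle\dot p_l+cw_i.$$
The number $\dot p_l$ equals $0$, $(1-\frac1m)\dot t_{l-1}$, or $\dot q_l$. In the first two cases,
$$|Z|\le(1-\tfrac1m)(1+m^{-2})+m^{-2}\le1-\tfrac1{2m}.$$
In the third case, $\dot p_l=(1-\gamma)\langle\omega',z_l\rangle+c\dot G_j$ for some $\omega'\in\Omega_j$. If $i\ne j$, then (3.1), (3.4) and (3.6) give
$$|Z|\le\tfrac35(1+3m^{-2})+m^{-2}\le\tfrac23.$$
If $i=j$, the terms containing $\dot G_j$ cancel, and
$$Z=(1-\gamma)\langle\omega',z_l\rangle+c(1-\delta)v_j=(1-\gamma)\big(\langle\omega',z_l\rangle+cv_j\big)-(\delta-\gamma)cv_j.$$
By (3.3), $|\langle\omega',z_l\rangle+cv_j|\le1$. Therefore
$$|Z|\le1-\gamma+\delta m^{-2}=1-\gamma+\gamma/m.$$

In all cases $|Z|\le1-\gamma/2$. The assertion follows from Theorem 2.1(iii). □

For $u\in U$ and $a\in\mathbb R^m$, define the *window*
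$$W(u,a):=\big\{i\mid u_i-a_i\ge\max_k(u_k-a_k)-4\big\}.$$

**Lemma 3.4.** *Let $y:=\big(0,(m-3)\sigma_{j_1},\ldots,(m-3D)\sigma_{j_D}\big)$.*

(I) *If $\|x-y\|\le m^{-22}$, then $e(x)=y$, and $\varphi_{j_l}(s_l)>0$ for all $l$.*

(II) *Suppose that, for some $l$,*
$$\varphi_{j_l}(s_l)\le0,\qquad j_l\notin W(u,a^l),\qquad|W(u,a^l)|\le m/2.\tag{3.7}$$
*Then $e(x)$ is determined by $x$, the data $(j_k,a^k)$ with $k<l$, the set $W(u,a^l)$, and the entries of $a^l$ on that set.*

*Proof.* (I) By (3.4), $|u|\le m^{-4}$ and $|\varphi_{j_l}(s_l)-(m-3l)|\le2m^{-22}$. Hence $t_l=\varphi_{j_l}(s_l)>2$, $\chi_l=1$ and $\zeta=0$. This gives $G=\frac12M_0(u)=0$, and so
$$q_l\ge m-3l-3m^{-22}+\tfrac14m^{-21}>m-3l.$$
Also $(1-\frac1m)(t_{l-1}-1)\ge t_{l-1}-2>m-3l$. Thus $p_l=m-3l$ for every $l$.

(II) We have $t_k\le0$ for $k\ge l$. Therefore $\chi_k=0$ for $k\ge l$, $\zeta=1$, and $p_k=0$ for $k>l$.

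The vector $w:=u-\Pi_Ua^l$ has sum zero, and at least half of its entries lie more than $4$ below its maximum. So $\max_i w_i\ge2$. Hence $\pi(w)$ is a probability vector supported in the window, of the form $\pi_i(w)=\max\{u_i-a_i^l-\lambda',0\}$. It is determined by the entries in the window. Consequently $G$, and with it every $p_k$ with $k<l$, is determined by the stated information.

It remains to show that $p_l=0$. This is clear if $t_{l-1}\le1$. Otherwise $\chi_k=1$ for all $k<l$, so $G=\frac12(M_{a^l}+N)$. As $\pi_{j_l}(w)=0$,
$$G_{j_l}\le\tfrac12\big(-\tfrac1m+m^{-5}\big)<-\tfrac1{4m}.$$
Thus $q_l<0$ and $p_l=0$. □

### Proof of Theorem 3.1

*Step 1: nesting.* Put
$$E(x):=\big[2-m^{-25}\|x\|\big]_0^1\,e(x).$$
Almost everywhere, the derivative of $L+E$ is a convex combination of the derivatives of $L$ and $L+e$, plus an operator of norm at most $m^{-25}\cdot m=\gamma/m$. By Lemma 3.3, $L+E$ is $(1-\gamma/4)$-Lipschitz.

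Let
$$\varrho:=m^{-48},\qquad k_0:=\Big\lfloor\frac{\ln(1/\varepsilon)}{71\ln m}\Big\rfloor\ge1.$$
Take $k_0$ sets of data, with associated maps $E_k$ and points $y_k$, $0\le k<k_0$. Define $z_0:=0$, $z_{k+1}:=z_k+\varrho^ky_k$, and
$$\Phi(x):=Lx+\sum_{k=0}^{k_0-1}\varrho^kE_k\big(\varrho^{-k}(x-z_k)\big).\tag{3.8}$$
The $k$-th summand vanishes outside
$$B_k:=\{x\mid\|x-z_k\|\le2m^{25}\varrho^k\}.$$
By Lemma 3.4(I), it equals $\varrho^ky_k$ on
$$B'_k:=\{x\mid\|x-z_{k+1}\|\le m^{-22}\varrho^k\}.$$
We have $B_{k+1}\subseteq\operatorname{int}B'_k\subseteq B_k$. Hence near each point at most one summand is nonconstant, and $\Phi$ is $(1-\gamma/4)$-Lipschitz. Its fixed point is $z_{k_0}$, because $Lz_{k_0}=0$. It maps $B_0$ into itself, because $\|\Phi(x)\|\le(1-\delta)\|x\|+2m$.

Set
$$F(x):=\frac{\Phi(2m^{25}x)}{2m^{25}},\qquad h(x):=x-F(x),\qquad K:=\{\mathrm{Id}-A\mid\|A\|\le1-\gamma/4\}.$$
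Then $F$ has the properties required in (a), and $\partial^ch(x)\subseteq K$ for all $x$. By (3.5), $K$ is a regular enclosure with $\kappa\le128m^{59}\le n^{59}$, and the zero of $h$ lies in $\mathbb B(1)$.

If $x$ is a successful output in (a) or (b), then
$$\|2m^{25}x-z_{k_0}\|\le8m^{48}\varepsilon\le m^{-22}\varrho^{k_0-1}.$$
It therefore suffices to bound the probability of finding a point of $B'_{k_0-1}$ by evaluating $\Phi$.

*Step 2: stages.* Choose all data independently. Each index $j$ is uniform on $\{1,\ldots,m\}$. Each entry of each vector $a$ is an exponential variable of mean $m$, truncated at $m^2$. We may fix the random choices of the method. Suppose it makes $Q$ evaluations, and treat its output as one further query.

There is one *stage* for each pair $(k,l)$, and the $k_0D$ stages are ordered lexicographically. During a stage, the data of all earlier stages have been disclosed, so $z_k$ is known. Let $(j,a)$ be the data of the current stage. For a query $x$, write $(u,s)=\varrho^{-k}(x-z_k)$, and disclose $W(u,a)$ together with the entries of $a$ on it.

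The query *ends* the stage if (3.7) fails, or if some entry of $a$ was truncated. In that case $(j,a)$ is disclosed, and the same query is passed to the next stage.

If the query does not end the stage, then $\Phi(x)$ is determined by the disclosed information. Indeed, the earlier summands in (3.8) are known, and the $k$-th is covered by Lemma 3.4(II). The later ones vanish, since $x\notin B'_k$ by Lemma 3.4(I). In particular, when a stage begins, its data are independent of everything that has happened before.

*Step 3: the length of a stage.* Let $\tau:=\lfloor m/100\rfloor$. Call a stage *short* if it is reached and is ended by one of its first $\tau$ queries. We claim that each stage is short with probability at most $1/4$.

Condition on the history at the start of the stage, and consider the following auxiliary run of at most $\tau$ queries. It uses the untruncated exponential variables $a_i$. It answers as in Lemma 3.4(II), as though the two conditions on $j$ always held, and it stops if a window has more than $m/2$ elements. This run is independent of $j$. If no entry is truncated, it agrees with the real run until the stage ends.

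Let $X$ be the number of distinct entries of $a$ disclosed in the auxiliary run. We show that $\mathbb EX\le5\tau$.

Inductively, given the history, the undisclosed entries are independent, and $a_i-\ell_i$ is exponential with mean $m$ for some known $\ell_i\ge0$. At a query with first block $u$, first disclose $\mu:=\max_i(u_i-a_i)$ and the least maximizing index. This discloses at most one new entry. By the memoryless property, the inductive description remains valid with $\ell_i':=\max\{\ell_i,u_i-\mu\}$.

A remaining index belongs to the window only if $a_i\le\ell_i'+4$, which has probability at most $4/m$. For the indices outside the window, the description holds again with the bound $\max\{\ell_i',u_i-\mu+4\}$. Thus each query discloses at most five new entries in expectation.

By (3.2), at most $X+9\tau$ values of $j$ violate one of the first two conditions of (3.7) during the run. A window of size greater than $m/2$ requires $X>m/2$. Hence the stage is short with probability at most
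$$me^{-m}+\frac{2\,\mathbb EX}m+\frac{\mathbb EX+9\tau}m\le me^{-m}+\frac{24\tau}m\le\frac14.$$

*Step 4: conclusion.* By Lemma 3.4(I), an output in $B'_{k_0-1}$ ends all remaining stages. In that event, each stage that is not short has received at least $\tau$ queries that did not end it. These queries are distinct for distinct stages.

If $Q\le\tau k_0D/4$, success therefore requires at least three quarters of the stages to be short. By Step 3 and Markov's inequality, this has probability at most $1/3$. Averaging over the random choices of the method, we find fixed data for which its success probability is at most $1/3$. Finally,
$$\frac{\tau k_0D}4\ge c_0\frac{n^2\ln(1/\varepsilon)}{\ln^2n}$$
for an absolute constant $c_0>0$. □

We next show that one additional equation can make the problem much harder, even when the enclosure is well conditioned.

**Theorem 3.5.** *For every $n$ there is a compact convex set $K$ of $(n+1)\times n$ matrices such that*
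$$\tfrac1{15}|v|\le|Av|\le3|v|\qquad\forall A\in K,\ v\in\mathbb R^n,$$
*with the following property. For every randomized method making $Q$ evaluations, there is a Lipschitz map $h:\mathbb R^n\to\mathbb R^{n+1}$, with $\partial^ch(x)\subseteq K$ for all $x$ and with a zero in $\mathbb B(1)$, for which the output satisfies $|h(x)|<1$ with probability at most $4(Q+1)/\lfloor e^{n/400}\rfloor$.*

*Proof.* Let $Y\subseteq\mathbb R^n$ consist of $\lfloor e^{n/400}\rfloor$ vectors as in Lemma 2.3(II). Its diameter is less than $3/2$. For $y\in Y$, put
$$\phi_y(x):=\max\{0,1-\tfrac65|x-y|\},\qquad h^y(x):=\big(x-\phi_y(x)y,\ 1-\phi_y(x)\big).$$
Then $h^y(y)=0$. Let $K$ be the convex hull of the linear maps
$$v\mapsto\big(v-\langle\omega,v\rangle y,\ -\langle\omega,v\rangle\big),\qquad y\in Y,\quad|\omega|\le\tfrac65.$$
It contains every $\partial^ch^y(x)$, and its elements have norm at most $3$.

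Let $A\in K$ and $|v|=1$. Separating positive and negative coefficients, we can write
$$Av=(v-ap+a'p',\ a'-a),$$
with $p,p'\in conv(Y)$, $a,a'\ge0$ and $a+a'\le6/5$. Now
$$|ap-a'p'|\le|a-a'|+\min\{a,a'\}\,|p-p'|\le|a-a'|+\tfrac9{10}.$$
So the norms of the two components of $Av$ have sum at least $1/10$, and $|Av|\ge1/15$.

Suppose that $\phi_y(x)>0$ for $k\ge1$ points $y$, with mean $\bar y$. Averaging $|x-y|^2$ over them gives
$$\tfrac{25}{36}>1-|\bar y|^2\ge\tfrac9{10}-\tfrac1k,$$
and hence $k\le4$. For all other $y$ we have $h^y(x)=(x,1)$.

Run the method with the answers $(x,1)$. Its queries and output meet the set $\{\phi_y>0\}$ for at most $4(Q+1)$ points $y$. For every other $y$, the run on $h^y$ is identical and the output has $|h^y(x)|\ge1$. Choosing $y$ uniformly proves the result. □

## 4 Sufficient Number of Evaluations

Our methods keep a finite set of candidates and discard a fixed proportion at each evaluation. The next lemma is a form of the argument behind Greenberg's theorem on majority equilibria [4]. Related centerpoint theorems, and their use in cutting methods, are found in [5, 6, 11].

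**Lemma 4.1.** *Let $X\subseteq\mathbb R^n$ be compact, and let $Y$ be finite and nonempty. For $y\in Y$ and $x\in X$, let $W_y(x)\subseteq\mathbb R^n$ be convex. Assume that each set $\{x\mid\lambda\in W_y(x)\}$ is open in $X$. Then at least one of the following holds:*

(a) *there is $x\in X$ such that each $\lambda\in\mathbb R^n$ belongs to $W_y(x)$ for at most $\frac n{n+1}|Y|$ elements $y$;*

(b) *there is a continuous map $w:X\to\mathbb R^n$ with $w(x)\in\bigcup_{y\in Y}W_y(x)$ for all $x$.*

*Proof.* Suppose that (a) fails. By compactness, there are a finite open cover $\{O_k\}$ of $X$, vectors $\lambda_k$, and sets $Y_k\subseteq Y$ with $|Y\setminus Y_k|<|Y|/(n+1)$, such that $\lambda_k\in W_y(x)$ for all $x\in O_k$ and $y\in Y_k$.

Put $w:=\sum_k\psi_k\lambda_k$, where $\{\psi_k\}$ is a subordinate partition of unity. By Carathéodory's theorem, $w(x)$ is a convex combination of at most $n+1$ vectors $\lambda_k$ with $x\in O_k$. The corresponding sets $Y_k$ have a common element $y$, and then $w(x)\in W_y(x)$. □

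We also need the following consequence of Brouwer's theorem. If $w$ is continuous and has no zero on $\mathbb B(\rho)$, and $A_0$ is nonsingular, then
$$w(x)=-\vartheta A_0x\qquad\text{for some }\vartheta>0\text{ and some }x\text{ with }|x|=\rho.\tag{4.1}$$
To see this, take a fixed point of $x\mapsto-\rho A_0^{-1}w(x)/|A_0^{-1}w(x)|$.

**Theorem 4.2.** *Let $K$ be a regular enclosure and $0<\varepsilon\le R$. Suppose that $h$ is locally Lipschitz near $\mathbb B(3\kappa R)$, that $\partial^ch(x)\subseteq K$ on this ball, and that $h$ has a zero $x^*\in\mathbb B(R)$. Then a deterministic method finds $x$ with $|x-x^*|\le\varepsilon$ using at most*
$$n(n+1)\ln\big(1+6\kappa^2R/\varepsilon\big)+1$$
*evaluations of $h$.*

*Proof.* Put $\rho:=3\kappa R$, $X:=\mathbb B(\rho)$, and
$$W_y(x):=\Big\{\lambda\ \Big|\ \operatorname{dist}\big(\lambda,K(x-y)\big)<\frac\alpha2|x-y|\Big\}.$$
These sets satisfy the assumptions of Lemma 4.1, and none contains zero.

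Let $Y\subseteq\mathbb B(R)$ be finite and nonempty. We show that alternative (b) is impossible. Otherwise, fix $A_0\in K$ and take $x$ and $\vartheta$ from (4.1). There are $y\in Y$ and $A\in K$ with
$$|(A+\vartheta A_0)x-Ay|<\frac\alpha2(\rho+R).$$
Since $(A+\vartheta A_0)/(1+\vartheta)\in K$, this gives $\alpha\rho<\beta R+\frac\alpha2(\rho+R)$. Hence $\rho<(2\kappa+1)R$, a contradiction.

Let $\tau:=\varepsilon/(3\kappa^2)$, and start with a $\tau$-net $Y$ of $\mathbb B(R)$ as in Lemma 2.3(I). While $Y\ne\emptyset$, evaluate $h$ at a point $x$ given by alternative (a), and keep only those $y$ for which $h(x)\in W_y(x)$. Each step multiplies $|Y|$ by at most $n/(n+1)$, so the process stops within the stated number of evaluations.

Let $y_0$ be an initial candidate with $|y_0-x^*|\le\tau$. By Theorem 2.1(i),
$$\operatorname{dist}\big(h(x),K(x-y_0)\big)\le\beta\tau\qquad\forall x\in X.$$
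At the query $x$ that removes $y_0$, we thus have $|x-y_0|\le2\kappa\tau$, and so $|h(x)|\le3\beta\kappa\tau$. Output the query $\hat x$ with the least value of $|h|$. Then
$$|\hat x-x^*|\le|h(\hat x)|/\alpha\le3\kappa^2\tau=\varepsilon.\qquad□$$

If $\partial^ch(x)\subseteq K$ on all of $\mathbb R^n$, the existence of $x^*$ need not be assumed. In that case $h$ is bi-Lipschitz by Theorem 2.1(i). Its range is closed, and it is open by invariance of domain. So there is exactly one zero, and its norm is at most $|h(0)|/\alpha$.

For fixed point problems, the queries can be kept in a prescribed convex set, and no contraction factor enters the bound.

**Theorem 4.3.** *Let $\|\cdot\|$ be any known norm on $\mathbb R^n$. Let $X$ be a known nonempty compact convex set of diameter at most $\Delta$, and let $F:X\to X$ be nonexpansive. For $0<\varepsilon\le\Delta$, a deterministic method finds $x\in X$ with $\|F(x)-x\|\le\varepsilon$ using at most*
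$$n(n+1)\ln\big(1+32\Delta^2/\varepsilon^2\big)+1$$
*evaluations of $F$.*

*Proof.* Fix $x_0\in X$, and put
$$\eta:=\frac{\varepsilon}{2\Delta},\qquad\tau:=\frac{\varepsilon\eta}8,\qquad\widetilde F:=(1-\eta)F+\eta x_0.$$
Let $x^*$ be the fixed point of the contraction $\widetilde F$. Apply Lemma 4.1 to
$$W_y(x):=\{\lambda\in X\mid\|\lambda-y\|<\|x-y\|\}.$$
Alternative (b) would give a continuous self-map of $X$ without a fixed point, so (a) holds.

Start with a $\tau$-net of $X$ as in Lemma 2.3(I). Query the points given by (a), and keep those $y$ with $\widetilde F(x)\in W_y(x)$. All candidates are removed within the stated number of evaluations. When a candidate within distance $\tau$ of $x^*$ is removed, we have
$$\|x-x^*\|-\tau\le(1-\eta)\|x-x^*\|+\tau.$$
At this query, $\|\widetilde F(x)-x\|\le2\|x-x^*\|\le4\tau/\eta=\varepsilon/2$. Since $\|F(x)-\widetilde F(x)\|\le\eta\Delta=\varepsilon/2$, the query with the least residual is a valid output. □

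By Theorem 3.1, neither of these two bounds can be improved in general by more than a factor of order $\log^2n$ when $\varepsilon\le n^{-71}$.

Under the uniform version of (1.1), each evaluation can remove half of the candidates. The balancing idea is due to Chen, Li and Yannakakis [1], who used it for contractions in the maximum norm.

**Theorem 4.4.** *Let $K$ be a row-wise regular enclosure with row sets $C_1,\ldots,C_n$, and let $0<\varepsilon\le R$. Suppose that $h$ is locally Lipschitz near $\mathbb B(3\sqrt n\kappa R)$, that $\partial^ch_t(x)\subseteq C_t$ on this ball for every $t$, and that $h$ has a zero $x^*\in\mathbb B(R)$. Then a deterministic method finds $x$ with $|x-x^*|\le\varepsilon$ using at most*
$$n\log_2\big(1+6\sqrt n\,\kappa^2R/\varepsilon\big)+1$$
*evaluations of $h$.*

*Proof.* Put $\rho:=3\sqrt n\kappa R$ and $\tau:=\varepsilon/(3\sqrt n\kappa^2)$. Let $d_t(v)$ be the point of the interval $\langle C_t,v\rangle$ nearest to zero. It depends continuously on $v$. Since $K$ is row-wise, $(d_1(v),\ldots,d_n(v))\in Kv$, and therefore
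$$\max_t|d_t(v)|\ge\alpha|v|/\sqrt n.\tag{4.2}$$
Define continuous maps $\bar d$ and $\psi$ by
$$\bar d_t(v):=\operatorname{sign}(d_t(v))\max\{|d_t(v)|-\beta\tau,0\},\qquad\psi(v):=\frac{\bar d(v)}{\max\{\|\bar d(v)\|_1,\beta\tau\}}.$$

For a finite nonempty set $Y\subseteq\mathbb B(R)$, let $w(x):=\sum_{y\in Y}\psi(x-y)$. If $|x|=\rho$, then (4.2) gives an index $t$ with $|d_t(x)|\ge3\beta R$. All the numbers $\psi_t(x-y)$ then have the sign of $d_t(x)$, and so does $(A_0x)_t$ for any $A_0\in K$. This excludes (4.1). Hence $w$ has a zero $x\in\mathbb B(\rho)$.

Evaluate $h$ at this point, and give each $y\in Y$ the score
$$\sum_t\operatorname{sign}(h_t(x))\,\psi_t(x-y).$$
The scores lie in $[-1,1]$ and have sum zero, so at most half of them equal $1$. Keep only those candidates. Starting from a $\tau$-net as in Lemma 2.3(I), all candidates are removed within the stated number of evaluations.

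Let $y_0$ be an initial candidate with $|y_0-x^*|\le\tau$. By Theorem 2.1, $h_t(x)\in\langle C_t,x-x^*\rangle$. Thus every nonzero $\psi_t(x-y_0)$ has the sign of $h_t(x)$, and the score of $y_0$ is $\|\psi(x-y_0)\|_1$. By (4.2), this equals $1$ whenever $|x-y_0|\ge2\sqrt n\kappa\tau$.

The query that removes $y_0$ therefore satisfies $|x-x^*|\le3\sqrt n\kappa\tau$. As in Theorem 4.2, the query with the least residual lies within $3\sqrt n\kappa^2\tau=\varepsilon$ of $x^*$. □

We return to problem (P). Suppose that its feasible set $S$ is nonempty, closed, convex and known; it may be described by infinitely many constraints. For differentiable objectives and fixed weights $\lambda_i\ge0$, the stationarity condition is
$$0\in\Psi(x)+N_S(x),\tag{4.3}$$
where $\Psi=\sum_i\lambda_i\nabla f_i$ and $N_S$ is the normal cone. Let $\Pi_S$ be the Euclidean projection onto $S$.

**Corollary 4.5.** *Let $\Psi:\mathbb R^n\to\mathbb R^n$ be locally Lipschitz. Suppose that known compact convex sets $K_1$ and $K_2$ contain all generalized Jacobians of $\Psi$ and $\Pi_S$ respectively, and that $AB+\mathrm{Id}-B$ is nonsingular for all $A\in K_1$ and $B\in K_2$. Then*
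$$K:=\left\{\begin{pmatrix}\mathrm{Id}&-B\\A-\mathrm{Id}&\mathrm{Id}\end{pmatrix}\ \middle|\ A\in K_1,\ B\in K_2\right\}$$
*is a regular enclosure, and (4.3) has exactly one solution $x^*$. If $|(x^*,x^*-\Psi(x^*))|\le R$ and $0<\varepsilon\le R$, then $x^*$ can be located to within $\varepsilon$ using at most*
$$2n(2n+1)\ln\big(1+6\kappa^2R/\varepsilon\big)+1$$
*evaluations of $\Psi$, where $\kappa$ is the condition number of $K$.*

*Proof.* The set $K$ is compact and convex. The Schur complement of each displayed matrix is $AB+\mathrm{Id}-B$, so $K$ is regular. It contains all generalized Jacobians of
$$(x,z)\mapsto\big(x-\Pi_S(z),\ \Psi(x)+z-x\big).$$
The zeros of this map are the pairs $(x,x-\Psi(x))$ with $x$ solving (4.3). Apply Theorem 4.2 and the observation following it in dimension $2n$. □

**Remark 4.6.** The factor $\log^2n$ between Theorem 3.1 and Theorems 4.2 and 4.3 remains open. We have also not determined the complexity for $k<n$ equations with a surjective enclosure. Theorem 4.2 covers that case when some known $k$-dimensional subspace is mapped bijectively by every matrix of the enclosure.
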